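# Self-Correction by Removal in Many Bits Transmission on Regular Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A word of $L$ bits is transmitted on a regular tree with branching rate $r$, each bit being distorted along each edge with probability $(1-p)/2$. Words cannot be rewritten, but vertices can be removed by an arbitrary rule which reads the current words in a block of at most $M$ vertices. Blocks may split but do not merge. We ask how much information about the starting word can be preserved forever. If $M$ exceeds a constant, the answer is of order $1$ for $p<1/r$, and of order $\min(L,M)^{\gamma}$, with $\gamma=2\log(pr)/\log r$, for $1/r<p<1/\sqrt r$. In both regimes a form of minority removal is optimal up to a constant factor. With unrestricted blocks, the information is bounded in $L$ exactly when $p$ is strictly below the critical point $1/r$ of the Ising model. We extend the power law to corrections whose instructions have a given length and, for unrestricted blocks, to positive reversible channels for which a single letter cannot be reconstructed.

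## 1 Introduction

A bit is placed at the root of a regular tree with forward branching rate $r$ and is copied along the edges, each copy being wrong with probability $\varepsilon<1/2$. In terms of $p=1-2\varepsilon$, the starting bit can be reconstructed from a distant generation exactly when $p>1/\sqrt r$ [13, 4, 7]. The corresponding Ising model has its phase transition at the smaller value $p=1/r$ (see [15]).

Gandolfi and Guenzani [8] showed that reconstruction is possible well below $1/\sqrt r$ if the signal is corrected in blocks while it travels. Large enough blocks work for every $p>0$. If the blocks are the descents of single vertices over $k$ generations, the critical points tend to $1/r$ as $k$ grows. They also proposed a mechanism compatible with biological inheritance, *minority removal*, in which nothing is rewritten and the vertices that disagree with their block are eliminated. They asked whether its benefits persist when many bits are transmitted, and how the gain of a correction compares with its cost.

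With many bits there is a new obstacle. A vertex is removed together with all of its bits, and in a long word nearly every vertex is in the minority somewhere. Our aim is to determine how much of a word of $L$ bits can be saved by *any* rule of removal. A rule may read the current words in a block of at most $M$ vertices and remember the removals made in the ancestral blocks, but it has no access to the words of earlier generations. As in [8], blocks split and never merge. We allow $M=\infty$, in which case the rule can read a whole generation at once.

Let $\mathcal I(L,M)$ be the largest mutual information with the starting word that such a rule can maintain forever. The main result, stated in section 2, is that for $M$ larger than a constant, and up to factors depending only on $p$ and $r$,

$$
\mathcal I(L,M)\asymp
\begin{cases}
1 & \text{if } p<1/r,\\
\min(L,M)^{2\log(pr)/\log r} & \text{if } 1/r<p<1/\sqrt r,\\
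L & \text{if } p>1/\sqrt r .
\end{cases}
$$

The last line is classical and needs no removal. In the other two regimes everything is lost without removal. The Ising critical point, which in [8] is the limit of one family of corrections, is thus a barrier for all removal rules: below it only a bounded amount of information can be inherited, however long the word and however large the blocks.

The exponent has a simple explanation. Generation $n$ holds information of order $(p^2r)^n$ about each starting bit. It also takes $r^n$ decisions on survival, which suffice to stabilize about $r^n$ bits. The product $(pr)^{2n}$ grows only if $pr>1$, and then it pays to wait until $r^n$ reaches $\min(L,M)$.

In section 3 we attain this order with a symmetric rule, in which of two siblings the one farther from the majority word of the block is removed. In section 4 we show that no rule does better when $M=\infty$. The difficulty is that the decisions of different generations interact. We separate them by decomposing the starting word along a reversed martingale and charging each increment only to the decisions taken up to its generation. In section 5 we obtain the dependence on $M$ by alternating this backward decomposition with a forward one.

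In section 6 we allow the words to be modified, by an instruction of $b$ bits per vertex, and find the order of the optimal gain in terms of $b$, $L$ and $M$ in the first two regimes. In section 7 we treat reversible channels with positive entries on any finite alphabet, for $M=\infty$. If a single letter is not reconstructible, the power law holds with $p$ replaced by the modulus of the second eigenvalue.

Later work on correction during transmission, such as [17, 2], concerns a single bit which can be rewritten. The information that selection can maintain in a genome has been studied since Kimura [14] and Eigen [6]. The closest results we know are those of MacKay [16, Ch. 19], Watkins [22], and Hledík, Barton and Tkačik [10], who bound the accumulation of information by the population size times the cost of selection. There the information is supplied by an external fitness function, whereas here the only record of the starting word is the population itself. We borrow from these works the idea that selection is most efficient when spread weakly over many sites. The principle that a short message about weakly informative data is only weakly informative goes back to [1], and has been developed for interactive communication in [5, 9]. We need a version of it for an unbounded number of speakers whose data are correlated through the tree.

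Several issues remain open. At $p=1/r$ we only prove that $\mathcal I(L,\infty)$ lies between orders $\log\log L$ and $\log^2L$. At $p=1/\sqrt r$ we find the order only for $M\ge L$. Rules whose bounded blocks can merge are covered only by the bound for $M=\infty$. Finally, we do not identify the constants, and we do not treat selection which gives favoured vertices more than $r$ children.

## 2 Removal rules for words

Let $T$ be the regular tree with forward branching rate $r\ge2$, root $0$ and $n$-th generation $T_n$. Fix $\varepsilon\in(0,1/2)$ and put

$$
p=1-2\varepsilon,\qquad \rho=p\sqrt r,\qquad \gamma=\frac{2\log(pr)}{\log r},
$$

so that $\rho^2=r^{\gamma-1}$. The letters $c,C$ denote positive constants depending only on $p$ and $r$, and $\asymp$ means equality up to such constants. Logarithms are natural.

Each vertex carries a *word* $\sigma_v=(\sigma_v^1,\dots,\sigma_v^L)\in\{-1,1\}^L$. The processes $\sigma^1,\dots,\sigma^L$ are independent. In each of them the letter at the root is uniform, and it is reversed along each edge independently with probability $\varepsilon$. We write $\sigma_B$ for the words in a set $B$, and $\sigma_{>n}$, $\sigma_{\le n}$ and so on for the words in the indicated generations.

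A *removal rule with block size* $M\le\infty$ acts as follows.

- The root is a block, and it survives.
- Once the survivors of a block $B$ are known, their children are divided into new blocks of at most $M$ vertices. The division may depend on the sets of survivors in $B$ and in the blocks from which $B$ descends.
- The survivors of a new block are chosen as a function of those same sets and of the words in the new block.

All choices may also depend on a random variable $\omega$ independent of the words. The rule is *symmetric* if, for each $\ell$, reversing the $\ell$-th letter of all words in a block does not change the law of its survivors.

Let $O_n$ consist of the set of survivors in $T_n$ together with their words, and define

$$
\mathcal I(L,M)=\sup\ \liminf_{n}I(\sigma_0;O_n),
$$

where $I$ is mutual information and the supremum is over all removal rules with block size $M$. The *advantage* in reconstructing the $\ell$-th letter is $\Delta_n^\ell=E|E(\sigma_0^\ell\mid O_n)|$. It is the maximum of $E(\sigma_0^\ell\hat s)$ over all $\pm1$-valued functions $\hat s$ of $O_n$. By the independence of the starting letters and Pinsker's inequality,

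$$
I(\sigma_0;O_n)\ \ge\ \sum_\ell I(\sigma_0^\ell;O_n)\ \ge\ \frac12\sum_\ell(\Delta_n^\ell)^2. \tag{1}
$$

**Theorem 2.1** *There is $M_0=M_0(p,r)$ such that the following holds for all $L\ge3$ and $M_0\le M\le\infty$, with $K=\min(L,M)$.*

**i)** *If $p<1/r$, then $\mathcal I(L,M)\asymp1$.*

**ii)** *If $p=1/r$, then $c\log\log K\le\mathcal I(L,M)\le C\log^2K$.*

**iii)** *If $1/r<p<1/\sqrt r$, then $\mathcal I(L,M)\asymp K^\gamma$.*

**iv)** *If $p=1/\sqrt r$ and $M\ge L$, then $\mathcal I(L,M)\asymp L/\log L$.*

**v)** *If $p>1/\sqrt r$, then $\mathcal I(L,M)\asymp L$.*

*Except in ii), the lower bounds are attained by symmetric rules.*

**Corollary 2.2**

**i)** *$\mathcal I(L,\infty)$ is bounded in $L$ if and only if $p<1/r$.*

**ii)** *Let $1/r<p<1/\sqrt r$. For small $\delta>0$, the largest number of letters satisfying $\liminf_n\Delta_n^\ell\ge\delta$, over all word lengths and all removal rules, is of order $\delta^{-2/(1-\gamma)}$.*

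It was observed in [8] that minority removal risks fixing wrong values. Part ii) shows that for long words no removal rule avoids this: all but boundedly many letters are reconstructed wrongly almost half of the time.

The proofs are completed in section 5. We first record two standard estimates for a single letter, so that $L=1$ in the rest of this section. The first is from [3]. For the second see [7, 18, 20]. We include proofs of the forms we need.

**Lemma 2.3** *Let $\sigma_0$ have any nondegenerate law, let $v\in T_n$, and let $\tau$ be an event fixing the letters at finitely many vertices other than $v$. Then*

$$
|E(\sigma_0\mid\tau,\sigma_v=1)-E(\sigma_0\mid\tau,\sigma_v=-1)|\le2p^n .
$$

**Proof.** Let $\tanh\beta=p$. Given $\tau$, the letters along the path from $v$ to the root form a Markov chain. Given the current letter $y$, the next one has mean $\tanh(h+\beta y)$, where $h\in[-\infty,\infty]$ depends on the step and on $\tau$. This is an affine function of $y\in\{-1,1\}$ with slope

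$$
\tfrac12\big(\tanh(h+\beta)-\tanh(h-\beta)\big)=\frac{\sinh2\beta}{\cosh2h+\cosh2\beta}\in[0,p].
$$

The slopes multiply along the path. $\blacksquare$

Now let $\sigma_0$ be uniform, with no removal, and put

$$
X_n=E(\sigma_0\mid\sigma_{T_n}),\qquad x_n=EX_n^2,\qquad S_n=\sum_{v\in T_n}\sigma_v,\qquad \kappa_n=\Big(\sum_{j=0}^n\rho^{-2j}\Big)^{-1}.
$$

Thus $\kappa_n$ is of order $\rho^{2n}$, $1/(n+1)$ or $1$ according as $\rho<1$, $\rho=1$ or $\rho>1$.

A variable $F$ is *$V$-subgaussian* if $Ee^{tF}\le e^{Vt^2/2}$ for all real $t$. We shall often use the Azuma–Hoeffding inequality: a sum of martingale differences, the $i$-th of which lies conditionally in an interval of length $2w_i$, is $\sum_iw_i^2$-subgaussian.

**Lemma 2.4** *For all $n$, $\ x_n\le C\kappa_n$ and $E(\sigma_0\operatorname{sign}S_n)\ge c\sqrt{\kappa_n}$.*

**Proof.** Consider two observations which are independent given $\sigma_0$, and whose posterior means $a,a'$ have symmetric laws. Their joint law has density $1+aa'$ with respect to the product of the marginals, and their joint posterior mean is $a''=(a+a')/(1+aa')$. Writing $E_\otimes$ for expectation under the product law and using symmetry,

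$$
1-Ea''^2=E_\otimes\frac{(1-a^2)(1-a'^2)}{1+aa'}=E_\otimes\frac{(1-a^2)(1-a'^2)}{1-a^2a'^2}\ge(1-Ea^2)(1-Ea'^2).
$$

Applied to the $r$ subtrees of the root, this gives $x_{n+1}\le1-(1-p^2x_n)^r$. Hence $x_n\le\rho^{2n}$, and if $\rho=1$ then $x_{n+1}\le x_n-cx_n^2$. Together with $x_n\le1$, this proves the first claim.

Next we show by induction that

$$
d_n(z)=P(S_n=z\mid\sigma_0=1)-P(S_n=-z\mid\sigma_0=1)\ge0\qquad\text{for }z>0 .
$$

Given $S_n=z>0$, write $S_{n+1}=U+W$, where $U$ is the sum over the children of $z$ vertices with letter $1$. Then $P(U=u)\ge P(U=-u)$ for $u>0$. The variable $W$ is independent of $U$ and symmetric. As a sum of independent signs it has log-concave probabilities on the even integers, so these are nonincreasing in $|w|$. Therefore, for $z'>0$,

$$
\begin{aligned}
&P(S_{n+1}=z'\mid S_n=z)-P(S_{n+1}=-z'\mid S_n=z)\\
&\qquad=\sum_{u>0}\big(P(U=u)-P(U=-u)\big)\big(P(W=z'-u)-P(W=z'+u)\big)\ge0 .
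\end{aligned}
$$

Multiplying by $d_n(z)$ and summing over $z>0$ gives $d_{n+1}(z')\ge0$.

It follows that $\psi=E(\sigma_0\mid S_n)$ satisfies $\psi S_n\ge0$ and $E(\sigma_0\operatorname{sign}S_n)=E|\psi|$. Revealing the letters one at a time from the root down shows that $S_n$ is $V$-subgaussian with

$$
V=\sum_{j=0}^nr^j(pr)^{2(n-j)}=(pr)^{2n}/\kappa_n .
$$

In particular $ES_n^4\le16V^2$. By Hölder's inequality,

$$
(pr)^n=E(|\psi||S_n|)\le(E|\psi|)^{1/2}\,x_n^{1/4}\,(16V^2)^{1/4}.
$$

Thus $E|\psi|\ge\kappa_n/(4\sqrt{x_n})\ge c\sqrt{\kappa_n}$. $\blacksquare$

## 3 Minority removal: lower bounds

Fix $1\le K\le L$ and $k\ge0$, and let $m=r^k$. We describe a rule which protects the first $K$ letters. Up to $T_k$, each generation is one block and nothing is removed. From then on, the survivors of every third generation are arranged in *groups* of $m$ vertices, the first group being $T_k$.

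The descendants of a group $G$ form one block in each of the next three generations. Nothing is removed from the first two. In the third block $B$, which has $r^3m$ vertices, we compute the majority word

$$
s^j=\operatorname{sign}\sum_{v\in B}\sigma_v^j,\qquad j\le K .
$$

The block $B$ consists of $r^2m$ families of $r$ siblings. In each family we compare the first two siblings. The one that agrees with $s$ in more of the first $K$ letters survives, and the rest of the family is removed. All ties are broken by independent fair coins.

Each vertex of $G$ now has one surviving descendant below each of its $r^2$ grandchildren. The survivors below the $i$-th grandchildren form a new group $G_i$, for $i=1,\dots,r^2$, and the procedure is repeated from each $G_i$. This rule is symmetric and has block size $r^{k+3}$.

**Theorem 3.1** *There is an integer $A=A(p,r)\ge1$ such that, if $r^k\ge AK$, this rule satisfies $\Delta_n^\ell\ge c\sqrt{\kappa_k}$ for all $\ell\le K$ and all $n$. In particular $I(\sigma_0;O_n)\ge cK\kappa_k$.*

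**Proof.** Fix $\ell\le K$. We first compute the bias which the comparison of siblings produces in the $\ell$-th letter. Condition on everything up to a group $G$. For a family $f$ in $B$, let $y_f,y'_f$ be the two competing words and put

$$
\delta_f^j=s^j\,\frac{y_f^j-y_f'^{\,j}}2,\qquad \Sigma_f=\sum_{j\le K}\delta_f^j .
$$

Whatever the words of the parents, the variables $|\delta_f^j|$ are independent and equal $1$ with probability $q=2\varepsilon(1-\varepsilon)$. Exchanging $y_f^j$ with $y_f'^{\,j}$ for any fixed set of pairs $(f,j)$ preserves the law, leaves $s$ unchanged, and reverses the corresponding $\delta_f^j$. Hence the $\delta_f^j$ are i.i.d. and symmetric.

The $\ell$-th letter of the survivor in $f$ equals

$$
\frac{y_f^\ell+y_f'^{\,\ell}}2+s^\ell\zeta_f,\qquad\text{where }\ \zeta_f=\delta_f^\ell\operatorname{sign}\Sigma_f
$$

and the sign of $0$ is the fair coin. The $\zeta_f$ are i.i.d. By symmetry among the letters, their mean is $\mu=E|\Sigma_f|/K$. Since $E\Sigma_f^2=qK$ and $E\Sigma_f^4\le4qK^2$, Hölder's inequality gives

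$$
\mu\ge\frac1K\,\frac{(E\Sigma_f^2)^{3/2}}{(E\Sigma_f^4)^{1/2}}\ge\frac q{2\sqrt K}. \tag{2}
$$

We next show that the majority is usually inherited. We drop the index $\ell$, and let $Z$, $S$ and $Z_i$ be the sums of the $\ell$-th letter over $G$, $B$ and $G_i$. Then

$$
Z_i=Y_i+sW_i,
$$

where $Y_i$ and $W_i$ are the sums of $(y_f+y'_f)/2$ and of $\zeta_f$ over the $m$ families contributing to $G_i$. Each of $S/r^3$, $Y_i$ and $W_i$ is a sum of $m$ independent terms in $[-1,1]$, one for each vertex of $G$. Their means are $p^3Z$, $p^3Z$ and $\mu m$.

Put $\theta=p^3\mu m/8$. Call $B$ *good* if the seven sums $S/r^3$, $Y_i$, $W_i$, $i=1,2,3$, are all within $\theta$ of their means. By Hoeffding's inequality and (2), whatever the words in $G$, the block fails to be good with probability at most

$$
\alpha=14e^{-\theta^2/2m}\le14e^{-cA}.
$$

If $B$ is good then, for $i\le3$,

$$
sZ_i\ge sS/r^3-2\theta+\mu m-\theta\ge\mu m/2 . \tag{3}
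$$

Let $B_i$ be the block three generations below $G_i$, and $S^{(i)}$ its sum. If $B_i$ is good as well, then $sS^{(i)}/r^3\ge p^3\mu m/2-\theta>0$. So $B_i$ and $B$ have the same majority.

We now read the majority of the first block $T_{k+3}$ from $O_n$, where $n=k+3j$ and $j\ge1$. We use recursive majority, as in [18]. For a block $B$ in generation $n$, let $\hat s(B)=1$ if $Z_1\ge0$ and $\hat s(B)=-1$ otherwise, and call $B$ *sound* if it is good. For an earlier block, let $\hat s(B)$ be the majority of $\hat s(B_1),\hat s(B_2),\hat s(B_3)$, and call $B$ sound if it is good and at least two of $B_1,B_2,B_3$ are sound.

By the previous paragraph and induction, $\hat s(B)$ is the true majority of every sound block. The descents of $G_1,G_2,G_3$ are independent given their words. If $\alpha\le1/12$, then $\alpha+3(2\alpha)^2\le2\alpha$. A second induction therefore shows that each block, given the past, fails to be sound with probability at most $2\alpha$.

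Let $s$ and $\hat s$ refer to the block $T_{k+3}$. Given $\sigma_{T_{k+3}}$, they are independent of $\sigma_0$. By the Cauchy–Schwarz inequality and Lemma 2.4,

$$
E(\sigma_0^\ell\hat s)=E(\sigma_0^\ell s)+E\big(X_{k+3}^\ell(\hat s-s)\big)\ge c\sqrt{\kappa_{k+3}}-\sqrt{8\alpha\,x_{k+3}}\ge(c-C\sqrt\alpha)\sqrt{\kappa_{k+3}} . \tag{4}
$$

For $A$ large, this is at least a constant times $\sqrt{\kappa_k}$. Finally, the group of a survivor is determined by its position in $T$. Hence $(O_n)$ is a Markov chain and $\Delta_n^\ell$ is nonincreasing, so the bound holds for all $n$. The last claim follows from (1). $\blacksquare$

At $p=1/r$, Theorem 3.1 gives only a constant. A rule which breaks the symmetry does slightly better.

**Lemma 3.2** *If $p=1/r$ and $K=\min(L,M)$ is large enough, then $\mathcal I(L,M)\ge c\log\log K$.*

**Proof.** Let $k=\lfloor\log_rK\rfloor$. Each generation up to $T_k$ is one block. Removals take place only in the generations $k/2<n\le k$, and only below the second child of the root. There we divide the families with a surviving parent into batches of $k$, leaving fewer than $k$ aside. In each batch we remove the first sibling of exactly one family. The choice of this family records $\lfloor\log_2k\rfloor$ signs.

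Each round removes at most a fraction $1/(2k)$ of the living vertices below the second child, so at least half of its descendants in each generation remain. Generation $n$ thus records at least $cr^n(\log k)/k$ signs, and all generations together record at most $r^k\le L$. Every survivor has a surviving child, so all recorded signs can be read from $O_N$ for $N\ge k$.

For each sign recorded in generation $n$ we take a new letter, and record its majority among the vertices of $T_n$ below the first child of the root. By Lemma 2.4 this letter has advantage at least $cp\sqrt{\kappa_{n-1}}\ge cr^{-n/2}$. By (1), each of the at least $k/2$ generations contributes $c(\log k)/k$ to the information. $\blacksquare$

## 4 Information carried by the decisions

For the upper bounds we let the words be transmitted on the whole tree, and treat the decisions as messages which are all handed to the final observer.

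In view of section 5 we allow several roots. A *forest* is a finite union of at most $M$ disjoint copies of $T$, with generations again denoted by $T_n$. The letters at its roots are independent, each with an arbitrary nondegenerate law, and they are transmitted as before. A *protocol* with parameters $M$ and $b$, where $b\ge1$ is an integer, acts on a forest as follows.

- The set $T_0$ is a block.
- Each block $B$ emits a message in $\{0,1\}^{b|B|}$. It is a deterministic function of $\sigma_B$ and of the messages of the blocks from which $B$ descends.
- All children of the vertices of $B$ are then divided into blocks of size at most $M$, in a way determined by these messages and that of $B$.

Let $D_{\le n}$ denote all messages up to generation $n$. It consists of $b$ bits per vertex, so its entropy satisfies

$$
H(D_{\le n})\le2b|T_n| . \tag{5}
$$

For fixed $\omega$, a removal rule gives a protocol on $T$ with $b=1$. The message of a block marks its survivors, and the descendants of removed vertices are blocks of size one with a constant message. Then $O_N$ is a function of $(D_{\le N},\sigma_{T_N})$. Since $I(\sigma_0;O_N)\le I(\sigma_0;O_N\mid\omega)$, any bound on $I(\sigma_0;D_{\le N},\sigma_{T_N})$ which is uniform over protocols applies to removal rules.

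Fix a final generation $N$ and disregard all later ones. Let $\mathcal F_\ell$ be the $\sigma$-algebra generated by $D_{\le N}$, by $\sigma_{T_N}$, and by the whole processes $\sigma^1,\dots,\sigma^{\ell-1}$. For a vector $F=(F^1,\dots,F^L)$ of random variables define the seminorm

$$
\|F\|_N^2=\sum_{\ell=1}^LE\big[E(F^\ell\mid\mathcal F_\ell)^2\big].
$$

From now on $X_n$ denotes the vector with coordinates $X_n^\ell=E(\sigma_0^\ell\mid\sigma_{T_n}^\ell)$.

**Theorem 4.1** *For every protocol on $T$ with uniform starting word, and all $k\le N$,*

$$
\sqrt{I(\sigma_0;D_{\le N},\sigma_{T_N})}\ \le\ \|\sigma_0\|_N\ \le\ 2\sqrt b\sum_{n=0}^{k-1}(pr)^n+\|X_k\|_N .
$$

*Moreover $\|X_k\|_N^2\le Lx_k$.*

We need a conditional form of the entropic proof of Chang's inequality [11]; see also [21].

**Lemma 4.2** *Consider a protocol on a forest, and let $n<N$. Suppose that each $F^\ell$ is a function of $\sigma^\ell$ which is $V$-subgaussian conditionally on $\sigma^\ell_{>n}$. Then $\|F\|_N^2\le4bV|T_n|$.*

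**Proof.** Let $D=D_{\le n}$, and let $\mathcal H_\ell$ be generated by $\sigma_{>n}$ and $\sigma^1,\dots,\sigma^{\ell-1}$. The messages after generation $n$ are functions of $D$ and $\sigma_{>n}$. So $\mathcal F_\ell$ is contained in the $\sigma$-algebra generated by $\mathcal H_\ell$ and $D$.

Let $P'$ be the law of $\sigma^\ell$ given $\mathcal H_\ell$, and $P''$ its law given $\mathcal H_\ell$ and $D$. By the independence of the $L$ processes, $F^\ell$ is $V$-subgaussian under $P'$. The variational formula for relative entropy gives

$$
tE''F^\ell\le \mathrm{KL}(P''\|P')+Vt^2/2\qquad\text{for all }t,
$$

and hence $(E''F^\ell)^2\le2V\,\mathrm{KL}(P''\|P')$. By Jensen's inequality and the chain rule,

$$
\|F\|_N^2\le2V\sum_\ell I(\sigma^\ell;D\mid\mathcal H_\ell)=2V\,I(\sigma;D\mid\sigma_{>n})\le2V\,H(D).
$$

Now use (5). $\blacksquare$

**Proof of Theorem 4.1.** By the chain rule, and since relative entropy is at most the $\chi^2$ divergence,

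$$
I(\sigma_0;D_{\le N},\sigma_{T_N})\le\sum_\ell I(\sigma_0^\ell;\mathcal F_\ell)\le\|\sigma_0\|_N^2 .
$$

Write

$$
\sigma_0=\sum_{n=0}^{k-1}(X_n-X_{n+1})+X_k . \tag{6}
$$

Condition on $\sigma^\ell_{>n}$ and reveal the $r^n$ letters of $\sigma^\ell_{T_n}$ one at a time. By the Markov property, the conditional mean of $\sigma_0^\ell$ moves from $X^\ell_{n+1}$ to $X^\ell_n$. By Lemma 2.3, each step lies in an interval of length $2p^n$. So $X_n^\ell-X_{n+1}^\ell$ is conditionally $r^np^{2n}$-subgaussian, and Lemma 4.2 gives

$$
\|X_n-X_{n+1}\|_N^2\le4b\,(pr)^{2n}.
$$

The triangle inequality in (6) proves the main bound. The last claim is Jensen's inequality. $\blacksquare$

## 5 Blocks of bounded size

The only place where $L$ enters Theorem 4.1 is the bound on $\|X_k\|_N$. We now show that it can be replaced there by a constant times $bM$, although the total length of the messages grows without bound.

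**Theorem 5.1** *If $\rho<1$ and $M<\infty$, then for all $L$, $b$ and $k$,*

$$
\limsup_N\ \sup\|X_k\|_N\le C\sqrt{bM}\,\rho^k,
$$

*where the supremum is over all protocols on $T$ with parameters $M$ and $b$, and the starting word is uniform.*

On a forest, call $F$ a *test of generation $t$ with weights* $(w_v)_{v\in T_t}$ if each $F^\ell$ is a function of $\sigma^\ell_{T_t}$ with mean zero, which changes by at most $2w_v$ when $\sigma_v^\ell$ is reversed. For fixed $L$, $M$ and $b$, let $a_N$ be the least nonnegative number such that

$$
\|F\|_N^2\le a_N^2\sum_{v\in T_0}w_v^2
$$

for all forests, all protocols and all tests of generation $0$. Since $\operatorname{Var}F^\ell\le\sum_vw_v^2$, we have $a_N\le\sqrt L$. Let $o(u)$ denote the root from which a vertex $u$ descends.

**Lemma 5.2** *Let $\rho<1$, $t\le N$ and $\sum_{v\in T_0}w_v^2\le1$. If $J$ is a test of generation $t$ with weights $p^tw_{o(u)}$, then*

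$$
\|J\|_N\le\frac{\rho^t}{1-\rho}\ \max_{N-t\le j\le N}a_j .
$$

**Proof.** Write $J=\sum_{n=0}^tU_n$, where $U_n=E(J\mid\sigma_{\le n})-E(J\mid\sigma_{<n})$. Fix $n$ and condition on $\sigma_{<n}$. By Jensen's inequality, it is enough to bound the seminorm of $U=U_n$ under this conditional law.

The transmissions started from the two possible letters at $u\in T_n$ can be coupled so that each of the $r^{t-n}$ descendants of $u$ in $T_t$ differs with probability $p^{t-n}$. Thus $U$ is a test of generation $n$ with weights $w'_u=p^t(pr)^{t-n}w_{o(u)}$, and

$$
\sum_{u\in T_n}w_u'^2\le r^np^{2t}(pr)^{2(t-n)}=\rho^{4t-2n}. \tag{7}
$$

The conditioning fixes all earlier messages, and hence the blocks $B_1,\dots,B_h$ of generation $n$. Let $Y_i$ denote the words of $B_i$ and of its descendants. The $Y_i$ are independent. Since blocks do not merge, each $Y_i$ is a forest carrying its own protocol for $N-n$ generations. Let $\mathcal F_\ell^i$ be the corresponding $\sigma$-algebras, so that $\mathcal F_\ell$ is generated by $\mathcal F_\ell^1,\dots,\mathcal F_\ell^h$.

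Let $E_i$ denote integration over $Y_i$. The Efron–Stein inequality and then Jensen's inequality give

$$
\begin{aligned}
E\big[E(U^\ell\mid\mathcal F_\ell)^2\big]&\le\sum_iE\big[E(U^\ell-E_iU^\ell\mid\mathcal F_\ell)^2\big]\\
&\le\sum_iE\big[E\big(U^\ell-E_iU^\ell\mid\mathcal F_\ell^i,(Y_j)_{j\ne i}\big)^2\big].
\end{aligned}
$$

For fixed $(Y_j)_{j\ne i}$, the vector $U-E_iU$ is a test of generation $0$ on the $i$-th forest, with weights $(w'_u)_{u\in B_i}$. Summing over $\ell$ and using (7), we obtain $\|U_n\|_N\le a_{N-n}\rho^{2t-n}$. The lemma follows by summing over $n$. $\blacksquare$

**Proof of Theorem 5.1.** Choose $t\ge1$, depending only on $\rho$, such that $\rho^t/(1-\rho)\le1/2$. Let $N\ge t$, and let $F$ be a test of generation $0$ with $\sum_vw_v^2\le1$. Put $J=E(F\mid\sigma_{T_t})$.

Given $\sigma^\ell_{\ge t}$, the letters at the roots are still independent, so $F^\ell-J^\ell$ is conditionally $1$-subgaussian. By Lemma 4.2,

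$$
\|F-J\|_N^2\le4bMr^t .
$$

Reversing $\sigma_u^\ell$, for $u\in T_t$, changes the conditional law of only one root letter, the one at $o(u)$. By Lemma 2.3 the change is at most $p^t$ in total variation. So $J$ is a test of generation $t$ with weights $p^tw_{o(u)}$, and Lemma 5.2 applies to it. Taking the supremum over forests, protocols and tests,

$$
a_N\le2\sqrt{bMr^t}+\frac12\max_{N-t\le j\le N}a_j .
$$

The sequence $(a_N)$ is bounded, so $\limsup_Na_N\le4\sqrt{bMr^t}$.

By Lemma 2.3, $X_k$ is a test of generation $k$ on $T$ with weights $p^k$. Another application of Lemma 5.2 concludes the proof. $\blacksquare$

Let $\rho<1$, $b\le L$, $K=\min(L/b,M)$ and $k=\lceil\log_rK\rceil$. Then $\sqrt K\rho^k\le(pr)^k$. Theorems 4.1 and 5.1, with Lemma 2.4, therefore give

$$
\limsup_N\ \sup\|\sigma_0\|_N^2\le Cb\Big(\sum_{n=0}^k(pr)^n\Big)^2, \tag{8}
$$

where the supremum is over protocols on $T$, and $M=\infty$ is allowed.

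**Proof of Theorem 2.1.** The upper bounds in i), ii) and iii) are (8) with $b=1$. For iv), take $k=\lceil\frac12\log_rL\rceil$ in Theorem 4.1. By Lemma 2.4,

$$
\|\sigma_0\|_N\le Cr^{k/2}+C\sqrt{L/k}\le C\sqrt{L/\log L}.
$$

In v), the information is at most $L\log2$.

For the lower bounds let $M_0=Ar^4$. Theorem 3.1 with a single protected letter gives $\mathcal I(L,M)\ge c$ for every $p$. This proves i) and, together with Lemma 3.2, ii).

For iii) and iv), protect $K'=\min(L,\lfloor M/M_0\rfloor)\ge cK$ letters, and let $k$ be the least integer with $r^k\ge AK'$. The blocks have size $r^{k+3}\le M_0K'\le M$. Theorem 3.1 gives information at least $cK'\kappa_k$. This is of order $K\cdot K^{\gamma-1}$ in iii), and of order $L/\log L$ in iv).

In v) we remove nothing, and use Lemma 2.4 and (1). $\blacksquare$

**Proof of Corollary 2.2.** Part i) is immediate. For ii), suppose that $K$ letters have limiting advantage at least $\delta$, and regard the processes of all other letters as part of $\omega$. Jensen's inequality and (8), applied to words of length $K$ with $M=\infty$, give $K\delta^2\le CK^\gamma$. Conversely, Theorem 3.1 provides, for every $K$, a rule under which $K$ letters have advantage at least $cK^{(\gamma-1)/2}$. $\blacksquare$

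## 6 Corrections with a given cost

We now allow words to be modified, and charge for the instructions sent within a generation. In a *correction rule of cost $b$*, each vertex other than the root has a list of at most $2^b$ operations. The list may depend on $\omega$ but not on the words. An operation is either the removal of the vertex or the reversal of its letters in a prescribed, possibly empty, set of positions.

Blocks are formed as in section 2. Each block selects one operation for each of its vertices, as a function of its current words, of the selections made in the ancestral blocks, and of $\omega$. Transmission continues from the modified words. The cost measures the length of an instruction, and not the number of letters changed or the work needed to select it.

Removal rules have cost $1$. The majority correction of [8], applied to each letter separately, has cost $L$. Let $\mathcal I_b(L,M)$ be defined like $\mathcal I(L,M)$, with the supremum taken over the rules of cost $b$.

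**Theorem 6.1** *Let $1\le b\le L$ be an integer, and let $M_0\le M\le\infty$. Then*

$$
\mathcal I_b(L,M)\asymp
\begin{cases}
b & \text{if } p<1/r,\\
b\,\min(M,L/b)^\gamma & \text{if } 1/r<p<1/\sqrt r .
\end{cases}
$$

Below the Ising critical point the gain is thus proportional to the cost, and blocks of constant size suffice. Between the two critical points the best gain has order $b^{1-\gamma}L^\gamma$, and the smallest blocks which attain it have size of order $L/b$.

**Proof.** Run the corrected and the uncorrected transmission with the same distortions on the edges. Reversals commute, so a corrected word is obtained from the uncorrected one by applying the reversals selected along its ancestral line. For fixed $\omega$, the indices of the selected operations therefore form a protocol with parameters $M$ and $b$ for the uncorrected words. Moreover, $O_N$ is a function of the messages and of the uncorrected words in $T_N$. The upper bounds follow from (8).

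For the lower bounds take $b$ disjoint segments of $K'$ letters. Here $K'=1$ in the first case, and $K'=\min(\lfloor L/b\rfloor,\lfloor M/M_0\rfloor)$ in the second. Use the groups and blocks of section 3, with the least $k$ such that $r^k\ge AK'$, and compute the majority word $s$ on all segments.

In each family keep only the first sibling, with word $y$. Give it an independent uniform vector of signs $\xi$, which is part of $\omega$. On each segment replace $(y^j)$ by $(\eta\,\xi^jy^j)$, where

$$
\eta=\operatorname{sign}\sum_js^j\xi^jy^j,
$$

the sum runs over the segment, and ties are broken by a fair coin. This takes one bit per segment.

The variables $\delta^j=s^j\xi^jy^j$ are independent uniform signs, and the new $\ell$-th letter is $s^\ell\delta^\ell\operatorname{sign}\sum_j\delta^j$. The proof of Theorem 3.1 now applies to each segment with $q=1$ and $Z_i=sW_i$. The sums $Y_i$ are dropped from the definition of a good block, and (3) follows from $W_i\ge\mu m-\theta$. By (1), the information is at least $cbK'\kappa_k$, which has the required order. $\blacksquare$

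## 7 Larger alphabets

Let the letters take values in a finite set, and be transmitted by a matrix $Q$ with positive entries which is reversible with respect to a probability $\pi$. The starting letters are independent with law $\pi$. Let $\mathcal E$ be the space of functions with $\pi$-mean zero, with the norm $|\cdot|$ of $L^2(\pi)$, and let $\lambda$ be an eigenvalue of $Q$ on $\mathcal E$ of largest modulus. In this section $\rho=|\lambda|\sqrt r$, and constants depend on $Q$ and $r$.

We say that one letter is *reconstructible* if, without removal, $I(\sigma_0^1;\sigma_{T_n}^1)$ does not tend to $0$. In that case $\mathcal I(L,\infty)\asymp L$, with no removal at all.

**Theorem 7.1** *Suppose that one letter is not reconstructible and that $0<|\lambda|<1/\sqrt r$.*

**i)** *If $r|\lambda|>1$, then $\mathcal I(L,\infty)\asymp L^{2\log(r|\lambda|)/\log r}$.*

**ii)** *If $r|\lambda|\le1$, then $\mathcal I(L,\infty)\le C_aL^a$ for every $a>0$.*

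For some channels, such as symmetric ones with many states, one letter can be reconstructible while $\rho<1$ [19]. In such a family the exponent of $L$ jumps to $1$ at the reconstruction threshold.

Lemma 2.3 is no longer available, and we use moments in its place. Write $[Y]_\nu=(E|Y|^\nu)^{1/\nu}$. For a single letter, let $X_n\in\mathcal E$ now be given by

$$
X_n(a)=\frac{P(\sigma_0=a\mid\sigma_{T_n})}{\pi(a)}-1 .
$$

The next lemma linearizes the recursion for $X_n$, in the spirit of [12].

**Lemma 7.2** *Under the assumptions of Theorem 7.1, $[X_n]_\nu\le C_\nu\rho^n$ for every $\nu\ge2$.*

**Proof.** Suppose that variables $R_v$, $v\in T_j$, real or in $\mathcal E$, have mean zero and are obtained by applying the same function to the letters in the subtree of $v$. We claim that

$$
\Big[\sum_{v\in T_j}R_v\Big]_\nu\le C_\nu\,r^{j/2}\,[R_v]_\nu . \tag{9}
$$

Reveal the letters of generations $0,\dots,j$ one at a time, and then the subtrees one at a time. The function $a\mapsto E(R_v\mid\sigma_v=a)$ has $\pi$-mean zero and is bounded by $C[R_v]_\nu$. So a letter in generation $i$ produces a martingale increment bounded by $C(r|\lambda|)^{j-i}[R_v]_\nu$. A subtree produces an increment with $\nu$-norm at most $2[R_v]_\nu$. Burkholder's inequality gives $[\sum d_i]_\nu^2\le C_\nu\sum[d_i]_\nu^2$ for martingale differences $d_i$. Since $\rho<1$, (9) follows.

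Fix $n$. For a vertex $v$ in generation at most $n$, let $X_v$ be defined like $X_n$, for the letter at $v$ given its descendants in $T_n$. By Bayes' formula, with products over the children $u$ of $v$,

$$
1+X_v=\frac{\prod_u(1+QX_u)}{\pi\big(\prod_u(1+QX_u)\big)} .
$$

The factors are bounded above, and bounded away from zero because $Q$ is positive. Since $\pi(QX_u)=0$, it follows that

$$
X_v=\sum_uQX_u+R_v,\qquad|R_v|\le C\sum_{u\ne u'}|X_u||X_{u'}| .
$$

All the $X_v$ have mean zero, hence so does $R_v$. Given $\sigma_v$, the $X_u$ are independent, and their conditional laws have bounded density with respect to the unconditional ones. Thus $[R_v]_\nu\le C[X_{n-j-1}]_\nu^2$ for $v\in T_j$, $j<n$.

Put $R_v=X_v$ for $v\in T_n$. Iterating the recursion gives $X_n=\sum_{j=0}^nQ^j\sum_{v\in T_j}R_v$. With $e_n=[X_n]_\nu$, (9) yields

$$
e_n\le f_n:=C_\nu\Big(\rho^n+\sum_{j=0}^{n-1}\rho^je_{n-1-j}^2\Big),
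$$

and therefore

$$
f_{n+1}=\rho f_n+C_\nu e_n^2\le(\rho+C_\nu e_n)f_n .
$$

As $X_n$ is bounded and one letter is not reconstructible, $e_n\to0$. Hence $f_n$ decays geometrically, so $\sum_ne_n<\infty$. The same inequality then gives $f_n\le C'_\nu\rho^n$. $\blacksquare$

**Proof of Theorem 7.1.** We begin with the upper bounds. Define $\|\cdot\|_N$ as before, using $|\cdot|^2$ for variables in $\mathcal E$. As in Theorem 4.1, the information is at most $\|X_0\|_N^2$. Lemma 4.2, whose proof does not depend on the alphabet, applies to each coordinate in $\mathcal E$.

Let $k=\lceil\log_rL\rceil\le N$. For $n<k$ and $\nu>2$, put $F=X_n-X_{n+1}$ and $\tau=\rho^n(L/r^n)^{1/\nu}$. Split each $F^\ell$ according to whether $|F^\ell|\le\tau$, and centre both parts conditionally on $\sigma^\ell_{>n}$. We apply Lemma 4.2 to the bounded part and Jensen's inequality to the other. By Lemma 7.2,

$$
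\|F\|_N^2\le C\tau^2r^n+2L\,E\big(|F^1|^2;\,|F^1|>\tau\big)\le C\tau^2r^n+C_\nu L\rho^{\nu n}\tau^{2-\nu}\le C'_\nu\tau^2r^n .
$$

Also $\|X_k\|_N\le C\sqrt L\rho^k\le C(r|\lambda|)^k$. Altogether,

$$
\|X_0\|_N\le C_\nu\sum_{n=0}^k(r|\lambda|)^n\,r^{(k-n)/\nu}.
$$

In case i), choose $\nu$ with $r^{1/\nu}<r|\lambda|$, so that the sum is at most $C(r|\lambda|)^k$. In case ii), it is at most $C_\nu L^{1/\nu}$ for every $\nu>2$. This proves both upper bounds.

For the lower bound in i), let $\phi\in\mathcal E$ satisfy $Q\phi=\lambda\phi$ and $\max|\phi|=1$. We use the rule of section 3 with $K=L$, and with $m=r^k$ the least power of $r$ such that $m\ge AL$. In all sums, and in the definition of $\delta_f^j$, each letter $y$ is replaced by $\phi(y)$. We make three further changes.

First, a round lasts four generations instead of three. The factor $p^3$ then becomes $\lambda^4>0$, and $S/r^3$ becomes $S/r^4$.

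Second, the first of the two siblings is the survivor with probability $\frac12\big(1+\tanh(\Sigma_f/\sqrt L)\big)$, and $\zeta_f=\pm\delta^\ell_f$ accordingly. By the exchange argument, the signs of the $\delta_f^j$ are independent and uniform given their moduli. Hence, given the words of the group, the $m$ terms of each $W_i$ are independent. Given the moduli, Chebyshev's inequality shows that $|\Sigma_f-\delta_f^\ell|\le2\sqrt L$ with probability at least $3/4$. Since $\tanh$ is increasing, with derivative at least $c$ on $[-3,3]$,

$$
E\zeta_f\ge c\,E\big[(\delta_f^\ell)^2\big]/\sqrt L\ge c'/\sqrt L .
$$

The last step uses the positivity of $Q$. We take $\mu=c'/\sqrt L$, so that $W_i$ has mean at least $\mu m$, which is all that (3) requires.

Third, in the first block $T_n$, $n=k+4$, the majority of each letter is replaced by a random sign $s$ with conditional mean $\tanh(h\xi)$. Here $\xi=S/r^{n/2}$, and $h>0$ is a small constant. Let $g=E(\phi(\sigma_0^\ell)\mid\sigma_{T_n})$. Then $|E(g\xi)|=\rho^n\pi(\phi^2)$. Moreover $[g]_2\le C\rho^n$ by Lemma 7.2, and $[\xi]_4\le C$ by (9). Since $|\tanh x-x|\le x^2$, we can fix $h$ so that

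$$
|E(\phi(\sigma_0^\ell)s)|\ge h\rho^n\pi(\phi^2)-Ch^2\rho^n\ge c\rho^n .
$$

For this first block to be good we also require $|S|/r^4\le\theta$. By Chebyshev's inequality this fails with probability at most $Cm/\theta^2\le C/A$. When the block is good, $sZ_i\ge\mu m-4\theta\ge\mu m/2$, which is the conclusion of (3).

The recursive majority $\hat s$ therefore equals $s$ with probability tending to $1$ as $A\to\infty$, uniformly in $L$ and in the generation observed. As in (4), with $g$ in place of $X^\ell_{k+3}$, we get $|E(\phi(\sigma_0^\ell)\hat s)|\ge c\rho^k$ for $A$ large. By Pinsker's inequality and the independence of the starting letters, the information is at least $cL\rho^{2k}$, which has order $L^{2\log(r|\lambda|)/\log r}$. $\blacksquare$
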